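# The Cost of the Global Normed Distance at a Random Feasible Design: A Square-Root Lower Bound and a Dimension-Free Boundary Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundary search techniques find local solutions of the normed distance problem, and the global solution is exponentially expensive in the worst case. This paper studies the global problem when the feasible region is bounded and convex, the norm is that of a normal distribution, and the nominal point is uniformly distributed in the region. Cost is measured in exact line searches that return boundary points and normals. For relative accuracy $\varepsilon<1$ and error probability $\eta\le 1/64$, every method needs at least $\eta^{-(1-\sqrt\varepsilon)^2/2}/128$ line searches, provided there are at least $\log_2(1/\eta)$ parameters. A randomized boundary search is constructed that needs $O(\eta^{-1/2}\log^7(4/(\varepsilon\eta)))$ line searches, whatever the number of parameters and the shape of the region. The two bounds agree up to logarithmic factors when $\varepsilon\le1/\log^2(1/\eta)$. The analysis rests on a dimension-free mean-square inequality between the yield loss and the normed distance.

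**Keywords:** normed distance, worst-case distance, boundary search, oracle lower bound, average-case complexity

## 1. Introduction

The normed distance of a design is its distance to the boundary of the feasible region, measured in a norm determined by the parameter variations. It underlies several geometric methods of design centering (Brayton et al., 1980; Antreich et al., 1994) and is the reliability index of structural engineering (Hasofer and Lind, 1974). Finding it is a nonconvex problem even when the region is convex. A local solution can overestimate the distance and so make a design look more robust than it is.

Earlier results fall into two groups. The first consists of local methods. Hassan (2003) derived sufficient conditions for a local solution and analyzed a boundary search technique near such a solution, assuming a locally quadratic convex constraint. Der Kiureghian and Dakessian (1998) gave a heuristic for finding several local solutions. The second group consists of worst-case lower bounds. Brieden et al. (2001) showed that polynomially many oracle calls determine the inradius of a convex body in $\mathbb R^n$ only within a factor of order $\sqrt{n/\log n}$, even with randomization. Nelson et al. (2012) showed that exponentially many feasibility tests are needed to approximate the Euclidean distance from a prescribed interior point to the boundary. These bounds use a region built around one special point. They say nothing about how much of a region can consist of hard points. That question also arises in sampling algorithms that use the distance to the boundary (Narayanan et al., 2022).

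In this paper a method is allowed to fail on a fraction $\eta$ of the feasible region. At high accuracy, order $\eta^{-1/2}$ line searches are shown to be necessary. Up to logarithmic factors the same number is shown to be sufficient, for every bounded convex region in every dimension. In particular, a number of line searches polylogarithmic in $1/\varepsilon$ gives the global normed distance within a factor $1+\varepsilon$ with probability 0.99. We know of no earlier dimension-free guarantee of this kind for general convex regions.

Three known ideas are used. The lower bound hides small spherical caps, as in Brieden et al. (2001), but here one region must be hard at many points simultaneously. The mean-square inequality refines the weighted energy method for the heat equation (Gaffney, 1959; Davies, 1992). The search is a particle method of Feynman–Kac type (Del Moral, 2004), related to the "go with the winners" scheme of Aldous and Vazirani (1994).

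Section 2 defines the problem and states the main result. Section 3 proves the lower bounds. Section 4 introduces a condition number and shows that it is rarely large. Section 5 gives a search whose cost is nearly linear in this number. Examples follow in Section 6.

## 2. Normed distances and line searches

Let the feasible region $K\subset\mathbb R^n$ be compact and convex with nonempty interior. For a positive definite covariance matrix $C$, the norm is $\sqrt{x^TC^{-1}x}$. The substitution $x\mapsto C^{-1/2}x$ preserves lines, supporting hyperplanes and uniform distributions, so we take $C=I$. The normed distance of $x\in K$ is then

$$\beta(x)=\min\{|y-x| : y\in\partial K\}. \tag{1}$$

A *line search* takes any line and returns the end points of its intersection with $K$, together with an outer normal at each, or reports that the intersection is empty. Where the normal is not unique, any one may be returned. A *method* is given $x$ and learns about $K$ only through line searches. It may be adaptive and randomized, and its arithmetic is exact and unrestricted.

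For $\alpha>1$ and $0<\eta<1$, let $Q_n(\alpha,\eta)$ be the least positive integer $Q$ with the following property. Some method makes at most $Q$ line searches and returns a number $\hat\beta$ such that, for every $K\subset\mathbb R^n$,

$$P\{\beta(x)\le\hat\beta\le\alpha\beta(x)\}\ge1-\eta. \tag{2}$$

The probability is over a uniform point $x\in K$ and the random choices of the method.

**Theorem 2.1.** *Let $0<\varepsilon<1$ and $0<\eta<1$.*

(i) *If $\eta\le1/64$ and $n\ge\log_2(1/\eta)$, then*

$$Q_n(1+\varepsilon,\eta)\ge\tfrac1{128}\,\eta^{-(1-\sqrt\varepsilon)^2/2}. \tag{3}$$

(ii) *If $\eta\le1/64$, then for every $\alpha>1$,*

$$\liminf_{n\to\infty}Q_n(\alpha,\eta)\ge\tfrac1{64}\,\eta^{-\omega(\alpha)},\qquad \omega(\alpha)=\tfrac12\left(1-\sqrt{1-\alpha^{-2}}\right). \tag{4}$$

(iii) *There is an absolute constant $c$ such that, for every $n$,*

$$Q_n(1+\varepsilon,\eta)\le c\,\eta^{-1/2}\log^7\frac4{\varepsilon\eta}. \tag{5}$$

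*The method in* (iii) *also returns a boundary point at distance $\hat\beta$ from $x$.*

If $\varepsilon\le1/\log^2(1/\eta)$, the right side of (3) is at least $\eta^{-1/2}/(128e)$. Thus the exponent $1/2$ is exact at high accuracy. Part (ii) shows that a power of $1/\eta$ is unavoidable for every constant approximation factor.

Throughout, $G$ is a standard normal vector in $\mathbb R^n$, $\Phi$ is the standard normal distribution function, and $c_0,c_1,\ldots$ are absolute constants.

## 3. A lower bound for all search techniques

The hard region is a ball from which many random caps are cut. There are enough cuts to shorten the normed distance at a constant fraction of the deep points, yet together they cover only a small part of the sphere.

**Proposition 3.1.** *Let $2\le k\le n$, $0<a'<a<1$ and $0<r_0<1$ satisfy*

$$\alpha(a-a'r_0)<1-r_0,\qquad r_0^k\ge16\eta. \tag{6}$$

*Then*

$$Q_n(\alpha,\eta)\ge\frac1{16}\left(\frac{1-a'^2}{1-a^2}\right)^{(k-1)/2}. \tag{7}$$

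**Proof:** Let $\operatorname{cap}(a)$ be the probability that a uniform unit vector $\nu\in\mathbb R^k$ has first coordinate at least $a$. Up to a factor depending only on $k$, it equals

$$(1-a^2)^{(k-1)/2}\int_0^1\frac{s^{k-2}\,ds}{\sqrt{1-(1-a^2)s^2}}.$$

The integral decreases with $a$. It therefore suffices to show that a method satisfying (2) with $Q\ge1$ line searches has $Q\ge\operatorname{cap}(a')/(16\operatorname{cap}(a))$.

Write points as $(z,y)\in\mathbb R^k\times\mathbb R^{n-k}$, and put

$$K_0=\{|z|\le1,\ \|y\|_\infty\le T\},\qquad \Omega=\{|z|\le r_0,\ \|y\|_\infty\le T-1\}.$$

Choose $T$ so large that $\operatorname{vol}\Omega\ge\frac12r_0^k\operatorname{vol}K_0\ge8\eta\operatorname{vol}K_0$. On $\Omega$, the normed distance for $K_0$ is $1-|z|$.

Take $m=\lceil1/\operatorname{cap}(a')\rceil\le2/\operatorname{cap}(a')$ independent uniform unit vectors $\nu_i\in\mathbb R^k$, and let

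$$K=K_0\cap\{\nu_i^Tz\le a,\ i=1,\ldots,m\}.$$

Independently, draw $x=(z,y)$ uniformly from $\Omega$. Run the method on $(K_0,x)$. If $x\in\operatorname{int}K$, run it also on $(K,x)$, with the same random choices and the same normals wherever the two regions agree locally. Consider four events.

1. The answer for $K_0$ violates the accuracy requirement. By (2), this has probability at most $\eta\operatorname{vol}K_0/\operatorname{vol}\Omega\le1/8$.
2. The point $x$ is in $\operatorname{int}K$ and the answer for $K$ violates the requirement. Conditioning on the $\nu_i$ gives the same bound $1/8$.
3. No $i$ has $\nu_i^Tz\ge a'|z|$. This has probability at most $(1-\operatorname{cap}(a'))^m\le1/e$.
4. Among $x$ and the at most $2Q$ end points returned for $K_0$, some point $(z',y')$ has $\nu_i^Tz'\ge a$ for some $i$. These points are independent of the $\nu_i$ and have $|z'|\le1$. The probability is therefore at most $(2Q+1)m\operatorname{cap}(a)\le6Q\operatorname{cap}(a)/\operatorname{cap}(a')$.

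Suppose that none occurs. Then $x\in\operatorname{int}K$, and every segment returned for $K_0$ satisfies all the cuts strictly. The two runs receive the same replies and return the same $\hat\beta$. With $r=|z|$, this gives

$$1-r\le\hat\beta\le\alpha(a-a'r).$$

But $(a-a'r)/(1-r)$ increases with $r$, and $r\le r_0$, which contradicts (6).

The four probabilities thus sum to at least one. Hence $6Q\operatorname{cap}(a)/\operatorname{cap}(a')\ge3/4-1/e>3/8$, as required. □

**Proof of Theorem 2.1(i):** Take

$$r_0=\tfrac12,\qquad a=1-\sqrt\varepsilon,\qquad a'=a^2,\qquad k=\lfloor\log_2(1/\eta)\rfloor-4.$$

Then $(a-a'r_0)/(1-r_0)=2a-a^2=1-\varepsilon$, so (6) holds with $\alpha=1+\varepsilon$. The ratio in (7) is $1+a^2\ge2^{a^2}$, and $2^{k-1}\ge1/(64\eta)$. The bound (7) is therefore at least $\frac1{16}(64\eta)^{-a^2/2}$, which implies (3). □

**Proof of Theorem 2.1(ii):** Fix $0<b<1/\alpha$, and let $a\in(0,b)$ solve $b=2a/(1+a^2)$. Take

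$$k=n,\qquad r_0=(16\eta)^{1/n},\qquad a'=a-(b-a)\frac{1-r_0}{r_0}.$$

For large $n$ we have $0<a'<a$. Also $a-a'r_0=b(1-r_0)$, so (6) holds. Since $n(a-a')\to(b-a)\log(1/(16\eta))$, the right side of (7) tends to $\frac1{16}(16\eta)^{-\lambda}$, where

$$\lambda=\frac{a(b-a)}{1-a^2}=\frac{a^2}{1+a^2}=\tfrac12\left(1-\sqrt{1-b^2}\right).$$

Let $b\uparrow1/\alpha$ and use $16^{\omega(\alpha)}\le4$. □

Both regions in this construction contain the origin in their interiors. The value and a subgradient of their gauge functions at any point follow from one line search through the origin. The lower bounds therefore also hold for methods that may evaluate a convex constraint function and its subgradient.

## 4. Mathematical basis for a global search

Let $V$ and $S$ be the volume and surface area of $K$. For $d>0$,

$$\operatorname{vol}\{x\in K:\beta\le d\}\le dS,\qquad \operatorname{vol}\{x\in K:\beta>d\}\le Ve^{-dS/V}. \tag{8}$$

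Both bounds follow from standard properties of the inner parallel bodies $K_d=\{x\in K:\beta\ge d\}$ (Schneider, 2014). Their volume decreases at a rate equal to their surface area, which is at most $S$ and tends to $S$ as $d\downarrow0$. By the Brunn–Minkowski inequality, $\log\operatorname{vol}K_d$ is concave in $d$.

For an interior point $x$, define

$$R(x,\sigma)=\frac{P\{x+\sigma G\notin K\}}{\Phi(-\beta(x)/\sigma)}. \tag{9}$$

This is the true yield loss divided by its usual estimate from the normed distance. At individual points it can be exponentially large in $n$. Its mean square, however, has a bound that does not involve $n$.

**Proposition 4.1.** *For all $\sigma,d>0$,*

$$\int_{\{x\in K:\ \beta(x)\le d\}}R(x,\sigma)^2\,dx\le704\,dS. \tag{10}$$

**Proof:** If $d<\sigma$, then $R\le1/\Phi(-1)<7$ on the domain of integration, and (8) suffices. Assume $d\ge\sigma$.

The function $u(x,t)=P\{x+\sqrt tG\notin K\}$ is smooth for $t>0$ and satisfies $u_t=\frac12\Delta u$. Extend $\beta$ by zero outside $K$. For a smooth positive function $\ell(t)$, put

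$$\psi(x,t)=e^{\beta^2/(2t)}\min\{\beta/\ell(t),1\},\qquad I(t)=\int u^2\psi^2\,dx.$$

The weight $\psi$ is locally Lipschitz in $(x,t)$ and vanishes outside $K$. Integration by parts gives, for almost every $t$,

$$I'=\int\left(-\psi^2|\nabla u|^2-2u\psi\nabla u^T\nabla\psi+2u^2\psi\psi_t\right)dx\le\int u^2\left(|\nabla\psi|^2+2\psi\psi_t\right)dx.$$

Since $|\nabla\beta|=1$ almost everywhere in $K$, the last bracket vanishes where $\beta>\ell$. Computing it where $\beta<\ell$ gives

$$I'(t)\le\int_{\{0<\beta<\ell\}}\frac{u^2e^{\beta^2/t}}{\ell^2}\left[1+2\beta^2\left(\frac1t-\frac{\ell'}\ell\right)\right]dx. \tag{11}$$

We use (11) twice.

First take $\ell=\sqrt t$. From $u\le1$ and (8) we get $I'\le2eS/\sqrt t$. The same estimate holds if $\psi(x,t)$ is replaced by $\psi(x,t+\tau)$ with $\tau>0$. With this replacement, $I(t)\to0$ as $t\downarrow0$ by dominated convergence. Integrating and then letting $\tau\downarrow0$ gives $I(t)\le4eS\sqrt t$. On the layer $\beta\le\sqrt t$ we have $u^2e^{\beta^2/t}\le e$, so

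$$\int_Ku^2e^{\beta^2/t}\,dx\le5eS\sqrt t\le14S\sqrt t. \tag{12}$$

Next take $\ell=st$, where $s=d/\sigma^2$. The square bracket in (11) is now equal to one. By (12),

$$I(s^{-2})\le14S/s,\qquad I'(t)\le14Ss^{-2}t^{-3/2}.$$

Since $s^{-2}\le\sigma^2$, integration gives $I(\sigma^2)\le42S/s$. As $\ell(\sigma^2)=d$, it follows that

$$\int_{\{0<\beta\le d\}}u(x,\sigma^2)^2e^{\beta^2/\sigma^2}\frac{\beta^2}{\sigma^2}\,dx\le42\,dS. \tag{13}$$

Finally, for $z\ge0$, the Mills ratio bound $\Phi(-z)\ge e^{-z^2/2}/(\sqrt{2\pi}(1+z))$ gives $\Phi(-z)^{-2}\le4\pi(1+z^2)e^{z^2}$. By (12) and (13), the integral in (10) is at most $4\pi(14+42)dS\le704\,dS$. □

Let $h(v)=\inf\{s>0:x+v/s\in K\}$ be the gauge function of $K-x$. It is nonnegative, convex and positively homogeneous. The condition number for the search will be an upper bound on

$$Z(x,\theta)=e^{-\theta^2/2}\,E\,e^{\theta\beta(x)h(G)},\qquad\theta\ge0. \tag{14}$$

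Since $P\{\beta h(G)>\rho\}=R(x,\beta/\rho)\Phi(-\rho)$, we have

$$Z(x,\theta)=e^{-\theta^2/2}+\int_0^\infty R(x,\beta/\rho)\,\mu_\theta(\rho)\,d\rho,\qquad \mu_\theta(\rho)=\theta e^{\theta\rho-\theta^2/2}\Phi(-\rho). \tag{15}$$

Here $\int_0^\infty\mu_\theta=e^{-\theta^2/2}E(e^{\theta G_1}-1)_+\le1$.

**Lemma 4.1.** *For $0\le\kappa\le1$, one has $Z(x,\kappa\theta)\ge Z(x,\theta)^{\kappa^2}$.*

**Proof:** Let $\operatorname{Ent}(U)$ be the relative entropy of the law of $U$ with respect to that of $G$. We use two standard facts (Bakry et al., 2014). For Lipschitz $\varphi$,

$$\log Ee^{\varphi(G)}=\max_U\,[E\varphi(U)-\operatorname{Ent}(U)].$$

If $U'=\kappa U+\sqrt{1-\kappa^2}\,G$ with $G$ independent of $U$, then $\operatorname{Ent}(U')\le\kappa^2\operatorname{Ent}(U)$.

Take $\varphi=\theta\beta h$ and a maximizing $U$. Convexity and homogeneity give $E\varphi(U')\ge\kappa E\varphi(U)$. Hence

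$$\log Ee^{\kappa\varphi(G)}\ge\kappa E\varphi(U')-\operatorname{Ent}(U')\ge\kappa^2\log Ee^{\varphi(G)}.$$

Subtract $\kappa^2\theta^2/2$ from both sides. □

**Proposition 4.2.** *Let $x$ be uniform in $K$. For $A\ge6$, $\Theta\ge1$ and $0<\eta<1$,*

$$P\Big\{\sup_{0\le\theta\le\Theta}Z(x,\theta)>A\Big\}\le\frac\eta4+c_1\frac{(1+\log\Theta)\log(4/\eta)\log A}{A^2}. \tag{16}$$

**Proof:** Put $F(x)=\int_{1/2}^\Theta Z(x,\theta)^2\,d\theta/\theta$. Completing the square gives

$$\int_0^\Theta\mu_\theta(\rho)\frac{d\theta}\theta\le\sqrt{2\pi}\,e^{\rho^2/2}\Phi(-\rho)\Phi(\Theta-\rho)\le q(\rho),$$

where $q(\rho)=\min\{2,1/\rho\}\Phi(\Theta-\rho)$. The function $q$ is decreasing, and $\int_0^\infty q\le3+\log\Theta$. By (15) and the Cauchy–Schwarz inequality,

$$F(x)\le2\log(2\Theta)+2\int_0^\infty R(x,\beta/\rho)^2q(\rho)\,d\rho. \tag{17}$$

On a shell $d/2<\beta\le d$, substitute $\rho=r\beta$. The integral in (17) is then at most

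$$d\int_0^\infty R(x,1/r)^2\,q(rd/2)\,dr.$$

By Proposition 4.1, the integral of this expression over the shell is at most $1408\,dS(3+\log\Theta)$. Let $d_0=(V/S)\log(4/\eta)$ and sum over $d=2^{-i}d_0$, $i\ge0$. This gives

$$\frac1V\int_{\{x\in K:\ \beta\le d_0\}}F\,dx\le c_2(1+\log\Theta)\log(4/\eta). \tag{18}$$

By (8), the points with $\beta>d_0$ have probability at most $\eta/4$.

Suppose now that the supremum in (16) exceeds $A$. For $\theta\le1$ we have $Z(x,\theta)\le\sqrt e\,Z(x,1)$, because $h\ge0$. So some $\theta\in[1,\Theta]$ has $Z(x,\theta)\ge A/2>e$. By Lemma 4.1,

$$Z(x,\kappa\theta)\ge\frac A{2e}\qquad\text{for}\quad1-\frac1{2\log(A/2)}\le\kappa\le1.$$

All these values $\kappa\theta$ lie in $[1/2,\Theta]$. Hence $F(x)\ge A^2/(8e^2\log A)$. Markov's inequality and (18) complete the proof. □

## 5. A global boundary search technique

Fix an interior point $x$. A line search from $x$ in a direction $X\ne0$ gives the boundary point $y=x+X/h(X)$ and an outer normal $g$. Put

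$$p(X)=\frac g{g^T(y-x)}. \tag{19}$$

The distance from $x$ to the supporting hyperplane at $y$ is $1/|p(X)|$. This is the explicit distance formula of Hassan (2003, Eq. (22)). Convexity gives

$$p(X)^TX=h(X),\qquad p(X)^Tv\le h(v)\ \text{ for all }v,\qquad|p(X)|\le1/\beta. \tag{20}$$

In particular $p(X)=\nabla h(X)$ for almost every $X$, whichever normals are returned.

Hassan's iteration adds a multiple of the normal to the current direction and returns to the boundary. The technique below makes this move for a population of directions, with random perturbations and a selection step.

Given $0<\varepsilon<1$ and $A\ge1$, let $L=100\log(4A/\varepsilon)$. Let $J$ be the least integer with $(1+1/L)^{J-1}\ge L^3/\varepsilon$, and let $N=\lceil8JA\rceil$.

1. Draw $G$ and find $\hat h=\max\{h(G),h(-G)\}$ by one line search. Put $t_0=0$ and $t_j=(10\hat h)^{-2}(1+1/L)^{j-1}$ for $1\le j\le J$. Start with $N$ pairs $(X^i,p^i)=(0,0)$.

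2. For $j=1,\ldots,J$, put $\delta=t_j-t_{j-1}$. With fresh independent standard normal vectors $G^i$, compute
$$\tilde X^i=X^i+\delta p^i+\sqrt\delta\,G^i,\qquad\tilde p^i=p(\tilde X^i), \tag{21}$$
$$w^i=\exp\left[(\tilde p^i-p^i)^T\tilde X^i+\delta|p^i|^2/2\right]. \tag{22}$$
Form the next population by $N$ independent draws from the pairs $(\tilde X^i,\tilde p^i)$, with probabilities proportional to $w^i$.

3. Let $p$ be the longest vector $p^i$ in the last population. Return the boundary point $x+p/h(p)$ and its distance $\hat\beta$ from $x$.

Since $h(p)\ge|p|^2$, the output always satisfies $\beta\le\hat\beta\le1/|p|$.

For the analysis, let $x^*$ be a globally nearest boundary point, and put

$$p^*=(x^*-x)/\beta^2,\qquad D(X)=h(X)-p^{*T}X.$$

The hyperplane through $x^*$ with normal $p^*$ supports $K$, so $D\ge0$. Also $|p^*|=1/\beta$. Shifting the mean of the normal distribution gives

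$$E\exp D(tp^*+\sqrt t\,G)=Z(x,\sqrt t/\beta). \tag{23}$$

Call $X$ *good at time $t$* if $(p^*-p(X))^Tp^*\le L/(2t)$, and *bad* otherwise. Since $|p(X)|\le|p^*|$, a good $X$ satisfies

$$|p(X)-p^*|^2\le\frac Lt,\qquad\beta|p(X)|\ge1-\frac{L\beta^2}{2t}. \tag{24}$$

**Lemma 5.1.** *The vector $X=tp^*+\sqrt t\,G$ is bad at time $t$ with probability at most $e^{-L/8}Z(x,\sqrt t/(2\beta))$.*

**Proof:** Let $p=p(X)$ and $X'=X/2-tp^*/4=(t/4)p^*+\sqrt{t/4}\,G$. By (20),

$$D(X')\ge(p-p^*)^TX'=\tfrac12D(X)+\tfrac t4(p^*-p)^Tp^*.$$

If $X$ is bad, this exceeds $L/8$. Apply Markov's inequality and (23) at time $t/4$. □

**Proposition 5.1.** *Suppose that $Z(x,\theta)\le A$ for $0\le\theta\le e^L$. Then the technique makes at most $10AL^4$ line searches and returns $\hat\beta\le(1+\varepsilon)\beta$ with probability at least $1/3$.*

**Proof:** We have $L>138$ and $A/\varepsilon=e^{L/100}/4$. Consequently

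$$J\le2+2L\log(L^3/\varepsilon)\le L^2,\qquad JAe^{-L/8}\le0.01. \tag{25}$$

The number of line searches is $NJ+2\le10AL^4$.

*The time scale.* Since $\hat h\ge|p^{*T}G|$, the probability that $\beta\hat h<1/10$ is at most 0.08. By (14) with $\theta=1$, the probability that $\beta\hat h>L/10$ is at most $2\sqrt e\,Ae^{-L/10}\le0.02$. So with probability at least 0.9 we have $L^{-2}\le t_1/\beta^2\le1$, and then

$$L/\varepsilon\le t_J/\beta^2\le2L^3/\varepsilon\le e^{2L}. \tag{26}$$

Condition on such a value of $\hat h$ from now on.

*The total weight.* At stage $j$, put $\bar w^i=e^{-\delta/(2\beta^2)}w^i$. Define $W_0=1$ and $W_j=W_{j-1}N^{-1}\sum_i\bar w^i$.

Given a pair $(X,p)$, the density of $\tilde X$ relative to that of $X+\sqrt\delta\,G$ is $\exp[p^T(\tilde X-X)-\delta|p|^2/2]$. Its product with the weight (22) is $\exp[h(\tilde X)-h(X)]$. Let $X_j^i$ be the directions after the $j$th selection. Induction on $j$ gives, for every measurable $\varphi\ge0$,

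$$E\Big[\frac{W_j}N\sum_i\varphi(X_j^i)\Big]=E\Big[\frac{W_{j-1}}N\sum_i\bar w^i\varphi(\tilde X^i)\Big]=E\Big[\varphi(\sqrt{t_j}\,G)\,e^{h(\sqrt{t_j}G)-t_j/(2\beta^2)}\Big]. \tag{27}$$

Taking $\varphi=1$ and using (26), we get $EW_j=Z(x,\sqrt{t_j}/\beta)\le A$.

*The weight near the global solution.* Call the initial pairs *live*. Call a later pair live if its parent is live and its direction is good at the time it is created. A live pair $(X,p)$ satisfies

$$\delta|p-p^*|^2\le1 \tag{28}$$

for the next step length $\delta$. At the first step this follows from $t_1\le\beta^2$. At later steps it follows from (24) and $t_{j+1}-t_j=t_j/L$.

Give a pair the score $H=e^{-D(X)}\in(0,1]$ if it is live, and $H=0$ otherwise. Put

$$M_j=\frac{W_j}N\sum_iH_j^i,\qquad M_0=1.$$

We show that $M_J>0$ with probability at least 0.4.

Let $f(M)=1/(1+M)$. If $Y\ge0$ has mean $M$ and variance at most $vM$, then

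$$Ef(Y)=f(M)+E\frac{(Y-M)^2}{(1+M)^2(1+Y)}\le f(M)+\frac v4. \tag{29}$$

We follow $Ef(M_j)$ through the three parts of stage $j$.

(a) *Moving.* Substitution of (21) and (22) gives

$$\bar w^ie^{-D(\tilde X^i)}=e^{-D(X^i)}\xi^i,\qquad\xi^i=\exp\left[\sqrt\delta\,(p^*-p^i)^TG^i-\delta|p^*-p^i|^2/2\right].$$

Given the past, the $\xi^i$ are independent with mean one. By (28), those with live parents have variance at most $e-1$. Since $H^2\le H$, the variable

$$M_j'=\frac{W_{j-1}}N\sum_iH_{j-1}^i\xi^i$$

has conditional mean $M_{j-1}$ and conditional variance at most $(e-1)W_{j-1}M_{j-1}/N$. By (29),

$$Ef(M_j')\le Ef(M_{j-1})+(e-1)A/(4N).$$

(b) *Removing bad terms.* Obtain $M_j''$ from $M_j'$ by deleting the terms whose $\tilde X^i$ is bad at time $t_j$. Apply (27) with $\varphi$ equal to $e^{-D}$ on bad directions and zero elsewhere. This bounds $E(M_j'-M_j'')$ by the probability that $t_jp^*+\sqrt{t_j}\,G$ is bad. Since $f$ is 1-Lipschitz on $[0,\infty)$, Lemma 5.1 gives

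$$Ef(M_j'')\le Ef(M_j')+Ae^{-L/8}.$$

(c) *Selecting.* Given the moved population, the selected scores are independent and lie in $[0,1]$. So $M_j$ has conditional mean $M_j''$ and conditional variance at most $W_jM_j''/N$. By (29),

$$Ef(M_j)\le Ef(M_j'')+A/(4N).$$

Summing over the stages and using (25) and $N\ge8JA$, we obtain

$$P\{M_J=0\}\le Ef(M_J)\le\frac12+\frac e{32}+0.01<0.6.$$

If $M_J>0$, the last population contains a good direction. By (24) and (26), its vector $p$ satisfies $\beta|p|\ge1-\varepsilon/2$. Hence $\hat\beta\le\beta/(1-\varepsilon/2)\le(1+\varepsilon)\beta$. The overall probability of success is at least $0.9\times0.4>1/3$. □

**Proof of Theorem 2.1(iii):** Let $\Lambda=\log(4/(\varepsilon\eta))$ and $A=c_0\eta^{-1/2}\Lambda^{3/2}$, with $c_0\ge6$. Both $L$ and $\log A$ are at most $c_3\Lambda\log c_0$. Apply Proposition 4.2 with $\Theta=e^L$. The hypothesis of Proposition 5.1 fails on a fraction of $K$ that is at most

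$$\eta/4+c_4\,\eta\,(\log c_0)^2/c_0^2.$$

This is at most $\eta/2$ for a large enough absolute constant $c_0$.

Make $\lceil3\log(2/\eta)\rceil$ independent runs and keep the nearest boundary point. At every point where the hypothesis holds, all runs fail with probability at most $\eta/2$. Thus (2) holds. The total number of line searches is $O(AL^4\Lambda)=O(\eta^{-1/2}\Lambda^{13/2})$, which implies (5). □

## 6. Examples and relation to design centering

### 6.1. A cut disc

The local technique can fail on a fixed fraction of a planar region. Take $a=1/100$ and the convex constraint

$$\max\{|y|,\,y_1/a\}^2-1\le0,$$

so that $K=\{|y|\le1,\ y_1\le a\}$. If $x_1<0$, the initial gradient line search suggested by Hassan (2003) reaches $x/|x|$. This is a fixed point of the iteration. The constraint is quadratic near it, and all three conditions of Hassan's Proposition 3.1 hold there.

The returned distance is $1-|x|$, while $\beta(x)\le a+|x|$. It is more than twice the true value whenever $x_1<0$ and $|x|<(1-2a)/3$. These points make up more than one tenth of $K$.

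### 6.2. The ball

Suppose that the nearest boundary point is unique and that the boundary is smooth near it, with principal curvatures $\kappa_i<1/\beta$. The formula of Breitung (1984) gives

$$\lim_{\sigma\downarrow0}R(x,\sigma)=\prod_{i=1}^{n-1}(1-\beta\kappa_i)^{-1/2}.$$

The numbers $1/\beta-\kappa_i$ are the eigenvalues of the matrix in Hassan's second-order condition, restricted to the tangent hyperplane. So $R$ is a global counterpart of that condition.

For the unit ball and $x\ne0$, the limit is $|x|^{-(n-1)/2}$. For $d<1$, its square integrates to exactly $dS$ over $\{\beta\le d\}$. By Fatou's lemma, Proposition 4.1 is sharp up to its constant, and no higher power of $R$ satisfies such a bound in all dimensions.

### 6.3. Other nominal points

If $x$ has density at most $B/V$, then (5) applies with $\eta$ replaced by $\eta/B$.

A design center is a special point and may lie in the exceptional set, so Theorem 2.1 does not make design centering cheap in the worst case. Proposition 5.1, however, applies to each point separately. If it is known that $\sup_\sigma R(x,\sigma)\le R_0$, then (15) allows $A=1+R_0$. The global normed distance at that point is then found within a factor $1+\varepsilon$, with probability at least $1/3$, by $O(R_0\log^4(4R_0/\varepsilon))$ line searches.

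## 7. Conclusions

For bounded convex regions and uniformly distributed nominal points, order $\eta^{-1/2}$ line searches are necessary to find the global normed distance when $\eta\le1/64$, $\varepsilon\le1/\log^2(1/\eta)$ and $n\ge\log_2(1/\eta)$. A randomized boundary search attains this order up to a power of $\log(4/(\varepsilon\eta))$, with no dependence on the dimension, the curvature or the number of constraints. The constants are large, and no claim of practical efficiency is made. The exact logarithmic factor remains open, as does the question whether $\omega(\alpha)$ is the exact exponent for a fixed approximation factor $\alpha$.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $K$, $V$, $S$ | Feasible region, its volume and its surface area |
| $\beta$ | Global normed distance |
| $\alpha$, $\varepsilon$ | Approximation factor and relative accuracy |
| $\eta$ | Allowed error probability |
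| $h$ | Gauge function of $K-x$ |
| $p$ | Scaled outer normal |
| $R$ | Ratio of the yield loss to its normed distance estimate |
| $Z$, $A$ | Exponential moment (14) and a bound on it |
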